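# Sparse Coprime Factorizations of Linear Time-Invariant Networks: Existence, Order and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabău, Oară, Warnick and Jadbabaie converted a stable left coprime factorization of a linear system into a network description, called a viable $(W,V)$ pair, provided a Riccati equation is solvable. Their conversion need not preserve sparsity. We treat the problem under an arbitrary sparsity pattern, for proper systems of McMillan degree $n$ with $p\ge2$ outputs and an output matrix of full row rank. We give rank conditions, decidable in polynomial time for rational data, that are necessary and sufficient for a sparse stable left coprime factorization to exist. When one exists, there is one whose rows need at most $2(p-1)n$ states in total. This is the exact worst case when the denominator is required to equal the identity at infinity. For strictly proper systems, factorizations so normalized correspond, with the same pattern, to stable $(W,V)$ pairs without unstable zeros. Such pairs cannot always be made viable: deciding whether a sparse viable pair exists is $\exists\mathbb R$-complete, even when a sparse factorization of degree $n$ is supplied. Finally, for strictly proper plants and patterns in which every node is reachable from a measurement, we characterize the existence of stabilizing controllers with a sparse stable viable pair, and bound their order linearly.

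## I. Introduction

The classical theory of decentralized control places zeros in the transfer function matrix (TFM) of the controller. Wang and Davison [6] identified fixed modes as the obstruction to stabilization. Corfmat and Morse [7] treated pole assignment, and algebraic tests followed in [8]–[10]. A different notion of structure is the Dynamical Structure Function (DSF) of Gonçalves and Warnick [4], which records how the manifest signals act on one another.

Sabău, Oară, Warnick and Jadbabaie [1] linked DSFs to coprime factorizations through descriptions $L=(\lambda I-W)^{-1}V$ of least degree, called viable pairs. They showed that a sparse stable viable pair yields a sparse stable left coprime factorization (LCF). Their converse [1, Theorem IV.9] recovers a viable pair from a stable LCF of order $n$ when a nonsymmetric Riccati equation has a solution. As they note, this converse can destroy the sparsity pattern. The later treatment in [2] also passes through a Riccati equation. In [3], sparsity is imposed on the Youla parameterization, with an outcome that depends on the initial doubly coprime factorization [3, Remark III.12].

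### A. An Introductory Example

Put $\theta=\lambda+\frac12$, $a=\theta(\lambda-\frac34)$ and $b=\frac54\theta$. Consider two nodes that exchange their outputs and read one input each:
$$a y_1+b y_2=(\lambda-2)u_1,\qquad b y_1+a y_2=(\lambda-2)u_2 .$$
The TFM $L$ is stable, in continuous and in discrete time, because
$$y_1+y_2=\frac{\lambda-2}{\theta^2}(u_1+u_2),\qquad y_1-y_2=\frac1\theta(u_1-u_2).$$
Dividing the node equations by $\theta^2$ gives a stable factorization $L=M^{-1}N$ with $N$ diagonal. Yet no such factorization is coprime. Its two rows must be multiples of the two node equations, with multipliers that are finite at $\lambda=2$, and at that point both equations reduce to $y_1+y_2=0$.

### B. Motivation and Scope of Work

The example shows that a topology can be compatible with a system and still force an unstable hidden mode. We ask when this can be avoided, how many states it takes, and whether the least degree used in [1] can be kept.

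Throughout, nodes exchange only manifest signals. This differs from [11], [12], where neighbors have access to internal states. It also differs from [13], where zero patterns are imposed on the matrices of a minimal realization and the problem is reduced to polynomial equations.

### C. Contribution

Under Assumption II.1 below, we prove the following.

1. A necessary and sufficient condition for a stable LCF with a given pattern, with a polynomial-time test and the order bound $2(p-1)n$ (Theorem IV.1).
2. For strictly proper systems, a counterpart of [1, Theorem IV.9] that preserves the pattern and needs no Riccati equation (Theorem IV.3). It covers all stable LCFs with $M(\infty)=I$. The resulting pairs are stable and have no unstable zeros, but need not have least degree.
3. Exactness of the order bound for factorizations with $M(\infty)=I$. For strictly proper systems the bound is tight up to $2(p-1)$ states (Theorem IV.4).
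4. $\exists\mathbb R$-completeness of keeping both the pattern and the least degree (Theorem IV.5). The relaxation in item 2 is therefore unavoidable.

We also treat controller synthesis, for which necessary conditions were left open in [1]. For strictly proper plants, and patterns in which every node is reachable from a measurement, sparse viable pairs stabilize every plant that sparse LCFs do (Theorem IV.6).

Three ideas in the proofs have classical origins. Closing all channels but one generically is due to Corfmat and Morse [7]; see [10] for an algebraic treatment. Matroid methods for fixed modes appear in [15]. The sign count in the lower bound is the one behind parity interlacing [14].

### D. Outline of the Paper

Section II fixes the definitions. Section III expresses the sparse representations through one polynomial matrix. Section IV states the main results, and Section V concludes. Appendix A collects the standard facts we use, and Appendix B contains the proofs.

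## II. Dynamical Structure Functions and Sparsity Patterns

Let $\mathbb S$ be the open left half-plane or the open unit disk. Points of $\mathbb C\setminus\mathbb S$ are *unstable*. A nonzero polynomial is *stable* if its roots lie in $\mathbb S$. A TFM is *stable* if it is proper and its poles lie in $\mathbb S$. All coefficients are real.

We write $e_i$ for a unit row vector, $t_+=\max\{t,0\}$, and $\delta(F)$ for the McMillan degree. The *row order*
$$\omega(F)=\sum_i\delta(e_iF)\ \ge\ \delta(F)$$
counts the states needed to realize the rows of a proper $F$ separately.

Let $L=D+C(\lambda I-A)^{-1}B$ be a $p\times m$ TFM, given by a minimal realization of order $n$. Put $\chi=\det(\lambda I-A)$, $q=p+m$ and $w=(y,u)$, where $y=Lu$.

**Assumption II.1 (Regularity).** We have $p\ge2$ and, as in [1], $C$ has full row rank.

**Definition II.2.** A *pattern* is a family $S=(S_1,\dots,S_p)$ with $i\in S_i\subseteq\{1,\dots,q\}$. A $p\times q$ matrix *has pattern $S$* if its $i$-th row vanishes outside $S_i$. Thus $S_i$ lists the signals available at node $i$.

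**Definition II.3.** A *stable LCF* is a factorization $L=M^{-1}N$ with $M,N$ stable and $[M\ \ N]$ of rank $p$ at every unstable point and at infinity. It is *monic* if $M(\infty)=I$, which is the normalization used in [1, Theorem IV.9]. Its pattern is that of $[M\ \ N]$.

**Definition II.4.** Let $L$ be strictly proper. A *pair* consists of proper $W,V$ with $L=(\lambda I-W)^{-1}V$. Its pattern is that of $[W\ \ V]$. The pair is

- *viable* if $\delta([W\ \ V])\le n-p$;
- *admissible* if $W,V$ are stable and $[\lambda I-W\ \ V]$ has rank $p$ at every unstable point.

We take the degree condition on $[W\ \ V]$ jointly, as in [2, Definition 3.10]. Every stable viable pair is admissible, by [1, Theorem IV.2] or [2, Theorem 4.4].

**Definition II.5.** A *network realization with pattern $S$* is a family of systems
$$\lambda\xi_i=A_i\xi_i+\sum_{j\in S_i\setminus\{i\}}B_{ij}w_j,\qquad y_i=C_i\xi_i+\sum_{j\in S_i,\ j>p}D_{ij}w_j\qquad(1\le i\le p) \tag{1}$$
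whose interconnection has TFM $L$. Eliminating the states gives a DSF $y=Qy+Pu$ with pattern $S$, in which $Q$ has zero diagonal.

## III. Sparse Factorizations Revisited

A *relation* is a row $x\in\mathbb R[\lambda]^{1\times q}$ with $x\begin{bmatrix}L\\ I\end{bmatrix}=0$. The *leading coefficient* of a nonzero polynomial row $x$ is the coefficient vector of $\lambda^{\deg x}$. Its first $p$ entries form the *head* of $x$.

**Definition III.1.** Let $\mathcal N_i$ be the module of relations that vanish outside $S_i$. Let $R_i$ be a minimal basis of $\mathcal N_i$, possibly empty, and let $R_i^\infty$ be the matrix of the heads of its rows. Let $\rho_i$ be the sum of the row degrees of $R_i$, and put $\rho=\max_i\rho_i$. For $J\subseteq\{1,\dots,p\}$, the matrices $R_J$ and $R_J^\infty$ are obtained by stacking over $i\in J$.

The module $\mathcal N_i$ consists of all laws of the system that involve only the signals of node $i$.

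**Lemma III.2.**

a) A nonzero relation has nonzero head and positive degree. The heads of the nonzero elements of $\mathcal N_i$ are the nonzero vectors in the row space of $R_i^\infty$.

b) $\rho\le n$.

c) If $X=[X_y\ \ X_u]$ is $p\times q$ and its rows are relations, then $h_X=\det X_y/\chi$ is a polynomial. For $\lambda_0\in\mathbb C$, the matrix $X(\lambda_0)$ has rank $p$ if and only if $h_X(\lambda_0)\ne0$.

*Proof.* See Appendix B.

**Definition III.3.** An *$S$-matrix* is a matrix $X$ with nonzero rows $x_i\in\mathcal N_i$, $1\le i\le p$, whose heads form a matrix of determinant one. It is *monic* if that matrix is the identity.

If an $S$-matrix has row degrees $d_i$, then $h_X$ is monic of degree $\sum_i d_i-n$.

**Proposition III.4.** Let $X$ be an $S$-matrix with row degrees $d_i$ and $h_X$ stable. Let $\pi_i,\theta_i$ be arbitrary monic stable polynomials of degrees $d_i$ and $d_i-1$.

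a) The formula
$$[M\ \ {-N}]=\operatorname{diag}(\pi_i)^{-1}X \tag{2}$$
defines a stable LCF with pattern $S$, which is monic exactly when $X$ is. Every stable LCF with pattern $S$ and $\det M(\infty)=1$ arises in this way, with $d_i=\delta(e_i[M\ \ N])$.

b) If $L$ is strictly proper and $X$ is monic, then
$$[\lambda I-W\ \ {-V}]=\operatorname{diag}(\theta_i)^{-1}X \tag{3}$$
defines an admissible pair with pattern $S$. Every such pair arises in this way, with $d_i=1+\delta(e_i[W\ \ V])$.

c) If $X$ is monic, there is a stabilizable and detectable network realization with pattern $S$ and $d_i$ states at node $i$. Conversely, every such realization gives a monic $S$-matrix with these row degrees and $h_X$ stable.

*Proof.* See Appendix B.

**Remark III.5.** Proposition III.4 is elementary. The difficulty lies in choosing the $p$ rows from $p$ different modules, with small degrees, so that $h_X$ is stable.

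## IV. Main Results

### A. A Result on Existence

Put
$$\nu=\max\{p\rho,\ (2p-1)\rho-n\}.$$
By Lemma III.2, $\nu\le2(p-1)n$.

**Theorem IV.1.** Let $L$ be proper and satisfy Assumption II.1, and let $S$ be any pattern.

a) $L$ has a stable LCF with pattern $S$ if and only if, for every $J\subseteq\{1,\dots,p\}$,
$$\operatorname{rank}R_J(\lambda_0)\ge|J|\quad\text{for every unstable }\lambda_0, \tag{4}$$
and $\operatorname{rank}R_J^\infty\ge|J|$.

b) $L$ has a monic stable LCF with pattern $S$ if and only if (4) holds for every $J$ and
$$e_i\text{ lies in the row space of }R_i^\infty\quad\text{for every }i. \tag{5}$$

c) In either case the factorization can be chosen with $\omega([M\ \ N])\le\nu\le2(p-1)n$.

d) If $A,B,C,D$ have rational entries, both existence questions are decidable in deterministic polynomial time.

*Proof.* See Appendix B.

**Remark IV.2.** The conditions depend only on $L$ and $S$. If the local degrees $\rho_i$ stay bounded, $\nu$ grows linearly with the number of nodes. In the introductory example, (5) holds and (4) fails for $J=\{1,2\}$ at $\lambda_0=2$.

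### B. Getting from Sparse Coprime Factorizations to Sparse DSFs

**Theorem IV.3.** Let $L$ be strictly proper and satisfy Assumption II.1. For any pattern $S$, the following are equivalent:

i) $L$ has a monic stable LCF with pattern $S$;

ii) $L$ has an admissible pair with pattern $S$;

iii) $L$ has a stabilizable and detectable network realization with pattern $S$;

iv) conditions (4) and (5) hold.

In that case the realization can be chosen of order at most $\nu$, and the pair with $\omega([W\ \ V])\le\nu-p$.

Moreover, every monic stable LCF yields an admissible pair with the same pattern and $\omega([W\ \ V])\le\omega([M\ \ N])-p$, whose row denominators can be chosen freely as in (3). It also yields an admissible pair with the same pattern and $\delta([W\ \ V])\le\delta([M\ \ N])$.

*Proof.* The equivalences and the bounds on the orders follow from Proposition III.4 and Theorem IV.1. For the last claim, take a minimal realization $[M\ \ N]=[I\ \ 0]+C_0(\lambda I-A_0)^{-1}B_0$ and set
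$$[\lambda I-W\ \ V]=(\lambda+\tfrac12)[M\ \ N]=(\lambda+\tfrac12)[I\ \ 0]+C_0B_0+C_0(A_0+\tfrac12I)(\lambda I-A_0)^{-1}B_0 .$$
Since $-\frac12\in\mathbb S$, this pair is admissible. ∎

### C. Sharpness of the Order Bound

**Theorem IV.4.** Let $n\ge p\ge2$ and $\varepsilon\in\{0,1\}$. There are a proper $p\times p$ TFM $L$ of degree $n$ satisfying Assumption II.1, strictly proper if $\varepsilon=1$, and a pattern $S$ whose nodes form a ring, with the following property. The system has a monic stable LCF with pattern $S$, and every such factorization satisfies
$$\omega([M\ \ N])\ge2(p-1)(n-\varepsilon),\qquad \delta([M\ \ N])\ge(p-1)(n-\varepsilon).$$

*Proof.* See Appendix B.

Thus, over proper systems, the worst-case least row order of a monic sparse stable LCF is exactly $2(p-1)n$. By Proposition III.4, the corresponding value for admissible pairs lies between $2(p-1)(n-1)-p$ and $2(p-1)n-p$. The bound on $\delta$ shows that sharing states between rows does not remove the growth of order $pn$.

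### D. Getting from Sparse Coprime Factorizations to Sparse Viable Pairs

Applied to a sparse factorization of degree $n$, Theorem IV.3 gives a sparse pair of degree at most $n$. A viable pair has degree at most $n-p$. We now show that deciding whether this degree can be reached is as hard as solving arbitrary real polynomial equations.

**Theorem IV.5.** Given a pattern $S$ and a rational minimal realization of a strictly proper $L$ satisfying Assumption II.1, it is $\exists\mathbb R$-complete, and hence NP-hard, to decide whether $L$ has a viable pair with pattern $S$. The same holds for stable viable pairs.

Hardness persists when $L$ is stable, $n=2p$, $W$ is unconstrained, and a monic stable LCF with pattern $S$ and McMillan degree $n$ is supplied.

*Proof.* See Appendix B.

In particular, some systems have a sparse monic stable LCF of degree $n$ and no viable pair with that pattern. For them, no choice of Riccati solution in [1, Theorem IV.9] can preserve the pattern.

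### E. Connections with Controller Synthesis

This obstruction disappears when $L$ is a controller that we are free to design. Let the plant be $u=Gy$, where $G=C_G(\lambda I-A_G)^{-1}B_G$ is a minimal realization of order $n_G$. The commands are now $y$, and the measurements are $u$.

For a set $J$ of nodes, put
$$S_J=\bigcup_{i\in J}S_i,\qquad \partial J=(S_J\cap\{1,\dots,p\})\setminus J .$$
Let $B^J$ consist of the columns $j$ of $B_G$ with $j\notin S_J$. Let $C^J$ consist of the rows $k$ of $C_G$ with $p+k\in S_J$.

**Theorem IV.6.** Let $p\ge2$ and let $G$ be strictly proper. Assume that every node is reachable from a measurement along the arcs $j\to i$, $j\in S_i$. The following are equivalent:

i) some proper stabilizing controller has a stable LCF with pattern $S$;

ii) some strictly proper stabilizing controller of McMillan degree at most $n_G+2p-2$ has a stable viable pair with pattern $S$;

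iii) for every $J$ and every unstable $\lambda_0$,
$$\operatorname{rank}\begin{bmatrix}A_G-\lambda_0I&B^J\\ C^J&0\end{bmatrix}\ge n_G-|\partial J| . \tag{6}$$

The controller in ii) can be chosen to have a minimal realization of the form (1).

*Proof.* See Appendix B.

**Remark IV.7.** Condition (6) is a fixed-mode test of the kind in [8], [9], with communicated commands treated as extra measurements. What the theorem adds is that it suffices for a sparse stable *viable* pair, with the stated order. Rai and Warnick [5] gave a link-by-link design of controllers with a prescribed DSF pattern. They observed that its order can grow exponentially, and asked for a low-order method.

## V. Conclusions

Under Assumption II.1, the existence of a sparse stable LCF is governed by rank conditions on the local laws of the system, and the worst-case row order of monic factorizations is $2(p-1)n$. For strictly proper systems, the correspondence of [1] preserves sparsity in both directions once admissible pairs replace viable ones, while the existence of a sparse viable pair is $\exists\mathbb R$-complete. For such systems our upper and lower order bounds differ by $2(p-1)$, and we have not determined the exact value.

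## Appendix A

We use the following known results.

**Fact A.1 (Minimal bases [16]).** The module of polynomial rows in a rational subspace has a basis whose leading coefficients are linearly independent. For such a basis $r_k$ and polynomials $g_k$, we have $\deg\sum_kg_kr_k=\max_k(\deg g_k+\deg r_k)$.

**Fact A.2 (Matrix fractions [17]).**

a) There is a polynomial fraction $L=D_L^{-1}N_L$ with $\det D_L=\chi$ such that $[D_L\ \ {-N_L}]$ has a polynomial right inverse.

b) A proper polynomial fraction $\Delta^{-1}F$ has McMillan degree at most $\deg\det\Delta$. The McMillan degree of a proper row is the degree of its least common denominator.

c) For a minimal realization of a strictly proper $G$, there is a right coprime polynomial fraction $G=N_GD_G^{-1}$ with $\det D_G=\det(\lambda I-A_G)$ and the following property. For every $\lambda_0\in\mathbb C$, the map $(\xi,y)\mapsto(y,C_G\xi)$ is a bijection from the $p$-dimensional space $\ker[A_G-\lambda_0I\ \ B_G]$ onto the range of $Z(\lambda_0)$, where $Z=\begin{bmatrix}D_G\\N_G\end{bmatrix}$.

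d) A proper $L$ stabilizes this $G$ if and only if $\det([D_L\ \ {-N_L}]Z)$ is stable.

**Fact A.3 (Rado [18], Edmonds [19]).** Given finite sets $E_1,\dots,E_p$ in a vector space, one can choose linearly independent vectors $v_i\in E_i$ if and only if $\bigcup_{i\in J}E_i$ has rank at least $|J|$ for every $J$. Matroid intersection finds such a choice, or shows that none exists, with polynomially many operations and rank computations.

**Fact A.4 ([20]).** Polynomials in $\mathbb Q[\lambda]$ can be factored in polynomial time.

**Fact A.5 ([21]).** Real solvability of a finite system of quadratic equations with integer coefficients is $\exists\mathbb R$-complete. By adding variables, we may assume that every equation is either affine with nonzero linear part, or of the form $v_av_b=v_c$ with $a,b,c$ distinct.

## Appendix B

### Proof of Lemma III.2

a) If $(v,v')$ is the leading coefficient of a relation, then $vD+v'=0$, so $v\ne0$. If the relation were constant, then $vC(\lambda I-A)^{-1}B=0$. Controllability would give $vC=0$, contrary to Assumption II.1. The claim about heads follows from Fact A.1.

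b) Let $H$ consist of the rows of $\begin{bmatrix}L\\I\end{bmatrix}$ indexed by $S_i$, and let $s$ be its normal rank. For large $d$, consider the real linear map $x\mapsto xH$ on polynomial rows of degree less than $d$. By Fact A.1, its kernel has dimension $d(|S_i|-s)-\rho_i$. Its image therefore has dimension $ds+\rho_i$.

The strictly proper part of $xH$ has the form $\eta(\lambda I-A)^{-1}B$ with $\eta\in\mathbb R^{1\times n}$. These parts span a space of dimension at most $n$. The elements of the image with zero strictly proper part are polynomial rows of degree less than $d$ in the rational row space of $H$. They are determined by $s$ suitable entries, so they span a space of dimension at most $ds$. Hence $ds+\rho_i\le n+ds$.

c) By Fact A.2 a), $X=T[D_L\ \ {-N_L}]$ with $T$ square and polynomial. Thus $h_X=\det T$, and $X$ and $T$ have the same rank at every point. ∎

### Proof of Proposition III.4

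a) The matrix (2) is stable, has pattern $S$, and annihilates $\begin{bmatrix}L\\I\end{bmatrix}$. Its block $M(\infty)$ is the matrix of heads. It has rank $p$ at unstable points by Lemma III.2 c). Conversely, multiply each row of $[M\ \ {-N}]$ by its monic least common denominator, and use Fact A.2 b) and Lemma III.2 c).

b) Since $D=0$, the whole leading coefficient of $x_i$ is $e_i$. Hence $x_i/\theta_i-\lambda e_i$ is stable, and the rest follows as in a). Conversely, multiply row $i$ of $[\lambda I-W\ \ {-V}]$ by the monic least common denominator of $e_i[W\ \ V]$.

c) Given (1), put
$$X=\operatorname{diag}\big(\det(\lambda I-A_i)\big)\,[I-Q\ \ {-P}].$$
This is a monic $S$-matrix whose row degrees are the node dimensions. Write $Q=C_d(\lambda I-A_d)^{-1}B_y$, where $A_d=\operatorname{diag}(A_i)$ and $C_d=\operatorname{diag}(C_i)$. The interconnection has state matrix $A_d+B_yC_d$, and
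$$\det(\lambda I-A_d-B_yC_d)=\det(\lambda I-A_d)\det(I-Q)=\det X_y=\chi\,h_X .$$
By the Kalman decomposition, it is stabilizable and detectable exactly when $h_X$ is stable.

Every monic $S$-matrix arises from some system (1). Indeed, realize the row $(-X_{ij}/X_{ii})_{j\in S_i\setminus\{i\}}$ in observer form with characteristic polynomial $X_{ii}$. Its entries are proper, and strictly proper for $j\le p$. ∎

### An assignment lemma

The next lemma is used for both Theorem IV.1 and Theorem IV.6.

**Lemma B.1.** Let $G$ be a strictly proper $m\times p$ TFM. Let $\gamma$ be a rational function with $\gamma(\lambda)/\lambda^\kappa\to1$ at infinity, where $\kappa\in\mathbb Z$. Let $\mu\ge1$ and $\sigma\le2\mu$ be integers. For $1\le i\le p$, let $\mathcal K_i\subseteq\mathbb R[\lambda]^{1\times q}$ be generated by a nonzero row $b_i$ and finitely many, possibly no, nonzero rows $b_{il}$, with
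$$\deg b_i\le\mu,\qquad\deg b_{il}<\mu,\qquad\deg b_i+\deg b_{il}\le\sigma. \tag{7}$$
Assume that the heads of the $b_i$ form a matrix of determinant one. Assume also that
$$f(X)=\gamma\det\left(X\begin{bmatrix}I\\G\end{bmatrix}\right)$$
is a polynomial whenever $X$ has rows $x_i\in\mathcal K_i$. Let $\varphi$ be the monic greatest common divisor of these polynomials.

Then there are $x_i\in\mathcal K_i$, of degree at least $\mu$ and with the same leading coefficients as the $b_i$, such that $f(X)/\varphi$ is stable and
$$\sum_i\deg x_i\le p\mu+(\kappa+p\mu+\sigma-2\mu)_+ . \tag{8}$$

*Proof.* Letting $\lambda\to\infty$ gives the following degree rule:

$(*)$ If $\deg x_i\le d_i$ for all $i$, then $\deg f(X)\le\kappa+\sum d_i$. The coefficient of $\lambda^{\kappa+\sum d_i}$ is the determinant whose $i$-th row consists of the first $p$ entries of the coefficient of $\lambda^{d_i}$ in $x_i$.

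**I) Factoring the determinant.** Put $z_{i0}=\lambda^{\mu-\deg b_i}b_i$. Let $z_{i1},z_{i2},\dots$ list the $b_{il}$, together with $b_i$ if $\deg b_i<\mu$. The $z_{il}$ generate $\mathcal K_i$, and $\deg z_{il}<\mu$ for $l\ge1$. Introduce groups of indeterminates $a_i=(a_{il})_l$ and define
$$\Phi(\lambda,a)=f\Big(\sum_la_{1l}z_{1l},\ \dots,\ \sum_la_{pl}z_{pl}\Big)\in\mathbb R[\lambda,a].$$
This polynomial is homogeneous of degree one in each group. By $(*)$, its leading term in $\lambda$ is $\lambda^{\kappa+p\mu}\prod_ia_{i0}$. By multilinearity, its content over $\mathbb R[\lambda]$ is $\varphi$.

By Gauss's lemma,
$$\Phi=\varphi\,\Phi_1\cdots\Phi_t,$$
where each $\Phi_j$ is irreducible in $\mathbb R[\lambda,a]$ and involves $a$. A factor of a polynomial that is homogeneous in a group is itself homogeneous in that group. So each group occurs in exactly one $\Phi_j$, and it occurs there linearly. This partitions the nodes into nonempty sets $J_1,\dots,J_t$.

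Leading coefficients in $\lambda$ multiply. After scaling, the leading term of $\Phi_j$ is therefore $\lambda^{k_j}\prod_{i\in J_j}a_{i0}$, where
$$k_j\ge0,\qquad\sum_jk_j\le\kappa+p\mu. \tag{9}$$

**II) Fixing all rows but one in each set.** Choose $i_j\in J_j$, and let $a'$ denote the other groups of $J_j$. Write
$$\Phi_j=\sum_la_{i_jl}\,c_l(\lambda,a').$$
By irreducibility, the $c_l$ have no common factor in $\mathbb R[\lambda,a']$. By Gauss's lemma they have none in $\mathbb R(a')[\lambda]$. Clearing denominators in a Bézout identity gives
$$\sum_lu_l(\lambda,a')\,c_l(\lambda,a')=r(a')\ne0$$
with polynomial $u_l$ and $r$.

Choose real values of $a'$ at which $r$ and all the variables $a_{i0}$ in $a'$ are nonzero. The specialized $c_l$ are then coprime in $\mathbb R[\lambda]$. Rescaling a group multiplies all $c_l$ by one constant, so we may take $a_{i0}=1$. Doing this for every $j$ fixes each row $x_i$ with $i\notin\{i_1,\dots,i_t\}$. Each such row has degree $\mu$ and the required leading coefficient.

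Let $X^0$ have these rows, together with the rows $z_{i_j0}$. For $x\in\mathcal K_{i_j}$, let $X^0_j(x)$ be $X^0$ with row $i_j$ replaced by $x$. Define
$$\ell_j(x)=\frac{f(X^0_j(x))}{\varphi\prod_{j'\ne j}\Phi_{j'}|_{X^0}} .$$
The denominator is monic of degree $\kappa+p\mu-k_j$. The map $\ell_j$ is $\mathbb R[\lambda]$-linear and sends $z_{i_jl}$ to $c_l$, so its image is $\mathbb R[\lambda]$. By $(*)$,
$$\deg\ell_j(x)\le\deg x+k_j-\mu, \tag{10}$$
and $\ell_j(b_{i_j})$ is monic with equality in (10).

Substituting polynomials for the remaining groups in the factorization of $\Phi$ shows that, for any choice of the remaining rows,
$$f(X)=\varphi\prod_j\ell_j(x_{i_j}). \tag{11}$$

**III) Choosing the remaining rows.** Fix $j$. Write $i=i_j$, $\alpha=\ell_j(b_i)$ and
$$d=\mu+(k_j+\sigma-2\mu)_+ .$$
Take any monic stable $\psi_j$ of degree $d+k_j-\mu$. The polynomials $\alpha$ and $\ell_j(b_{il})$ generate $\mathbb R[\lambda]$. Hence there are polynomials $g_l$ with $\deg g_l<\deg\alpha$ such that $x'=\sum_lg_lb_{il}$ satisfies
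$$\ell_j(x')\equiv\psi_j\pmod\alpha .$$
If $\alpha=1$, this means $x'=0$. By (7),
$$\deg x'\le k_j-\mu+\sigma-1<d .$$
By (10), $\deg\ell_j(x')<\deg\psi_j$. Thus $g=(\psi_j-\ell_j(x'))/\alpha$ is a monic polynomial of degree $d-\deg b_i$. The row $x_i=gb_i+x'$ has degree $d$, has the leading coefficient of $b_i$, and satisfies $\ell_j(x_i)=\psi_j$.

By (11), $f(X)/\varphi=\prod_j\psi_j$ is stable. The total degree is $p\mu+\sum_j(k_j-c)_+$ with $c=2\mu-\sigma\ge0$. Since $\sum_j(k_j-c)_+\le(\sum_jk_j-c)_+$, the bound (8) follows from (9). ∎

### Proof of Theorem IV.1

**I) Necessity.** In a stable LCF of a proper $L$, the matrix $M(\infty)$ is invertible, and scaling one row makes its determinant one. Proposition III.4 gives an $S$-matrix $X$ of rank $p$ at every unstable $\lambda_0$. Its rows indexed by $J$ are independent there and lie in the row space of $R_J(\lambda_0)$. This proves (4). The conditions at infinity follow by looking at the heads.

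**II) Sufficiency and the bound.** Choose $v_i$ in the row space of $R_i^\infty$ so that $\det(v_1,\dots,v_p)=1$. In case a) this is possible by Fact A.3. In case b) take $v_i=e_i$.

Let $r_k$ be the rows of $R_i$, and write $v_i=\sum_kc_k\operatorname{head}(r_k)$. Among the rows with $c_k\neq0$, let $r_*$ have the largest degree. Replace it by
$$b_i=\sum_{k:\,c_k\ne0}c_k\lambda^{\deg r_*-\deg r_k}r_k,$$
and call the other rows $b_{il}$. This is again a basis of $\mathcal N_i$, with the same degrees, and $b_i$ has head $v_i$. The degrees are positive and sum to at most $\rho$. So (7) holds with $\mu=\sigma=\rho$.

Apply Lemma B.1 with $\mathcal K_i=\mathcal N_i$, $G=0$, $\gamma=1/\chi$ and $\kappa=-n$. Then $f(X)=h_X$. At each unstable $\lambda_0$, condition (4) and Fact A.3 give one row from each $R_i$, independent at $\lambda_0$. By Lemma III.2 c), $\varphi(\lambda_0)\ne0$. Thus $\varphi$ is stable.

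The lemma now gives an $S$-matrix with heads $v_i$, with $h_X$ stable, and with
$$\sum_id_i\le p\rho+\big((p-1)\rho-n\big)_+=\nu .$$
Proposition III.4 a) completes the proof of a)–c).

**III) Complexity.** By Lemma III.2 b), $\mathcal N_i$ is generated by its elements of degree at most $n$. These are the solutions of a rational linear system of polynomial size. Compute a basis $E_i$ of its solution space. The first $p$ entries of the coefficients of $\lambda^n$ in $E_i$ span the row space of $R_i^\infty$.

The condition at infinity is thus decided by matroid intersection in case a), and by linear algebra in case b). If it holds, the same computation gives a rational $S$-matrix $X^0$. Condition (4) can fail only at a root of the nonzero polynomial $h_{X^0}$.

Factor $h_{X^0}$ over $\mathbb Q$, and use the Routh–Hurwitz or Schur–Cohn test to select the irreducible factors $g$ that are not stable. At a root of $g$, the inequalities in (4) hold for all $J$ exactly when $E_1,\dots,E_p$ admit an independent choice over the field $\mathbb Q[\lambda]/(g)$. Ranks over this field reduce to ranks over $\mathbb Q$ by substituting the companion matrix of $g$ for $\lambda$. Facts A.3 and A.4 therefore give a polynomial-time test. ∎

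### Proof of Theorem IV.4

**I) The system.** Put $r=n-\varepsilon$ and $k=(p-1)r$, and choose $1<\tau_1<\dots<\tau_k$. Distribute these points as roots among monic polynomials $f_1,\dots,f_{p-1}$ of degree $r$.

Choose monic $g_1,\dots,g_{p-1}$ of degree $r-1$ whose $k-p+1$ roots lie in distinct gaps $(\tau_j,\tau_{j+1})$. This leaves $p-2$ gaps empty. Choose distinct reals $\alpha_1,\dots,\alpha_n$, one in each empty gap and the others below $\tau_1$. Put
$$F=\prod_if_i,\qquad\Gamma=\prod_ig_i,\qquad\chi=\prod_j(\lambda-\alpha_j).$$
The numbers $(\Gamma\chi)(\tau_j)$ are nonzero and alternate in sign.

Define $c_1=1$ and $c_{i+1}=c_if_i/g_i$. These functions have different growth at infinity, so they are linearly independent. After a small perturbation of the $\alpha_j$, the $p\times n$ matrix $C=[c_i(\alpha_j)]$ has rank $p$. All its entries are nonzero. Let $A=\operatorname{diag}(\alpha_j)$.

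For $i<p$, put $t_i=f_ie_i-g_ie_{i+1}$. The row $t_iC(\lambda I-A)^{-1}$ has zero residues, so it is polynomial, of degree at most $r-1$. We seek a column
$$L_i=C(\lambda I-A)^{-1}\beta_i+\eta_ie_{i+1}^\top\quad\text{with}\quad t_iL_i=0,$$
where $\eta_i=0$ is imposed if $\varepsilon=1$. This is a homogeneous system of $r$ equations in $r+1$ unknowns, so it has a nonzero solution. Necessarily $\beta_i\ne0$, and hence the $i$-th entry of $L_i$ is nonzero.

Put $L_p=C(\lambda I-A)^{-1}(1,\dots,1)^\top$ and $L=[L_1\ \cdots\ L_p]$. This realization is minimal. Let node $i<p$ have access to $y_i$, $y_{i+1}$ and every input except $u_i$. Let node $p$ have access to $y_p$, $y_1$ and every input.

**II) Its local relations.** The relations are the rows $(t,-tL)$ with $t$ polynomial and $t(\alpha_j)Ce_j^\top=0$ for all $j$. Such a relation has degree $\deg t$.

For $i<p$, membership in $\mathcal N_i$ requires $t$ to be supported on $\{i,i+1\}$ and $tL_i=0$. Since $f_i$ and $g_i$ are coprime, this means $t=a_it_i$ with $a_i$ polynomial.

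For node $p$ we have $t=s_1e_1+s_pe_p$. Since $c_p=F/\Gamma$, the condition is that
$$s_1\Gamma+s_pF=\chi\psi \tag{12}$$
for some polynomial $\psi$. Expanding $\det X_y$ along its last row gives
$$h_X=a_1\cdots a_{p-1}\,\psi .$$

As $F$ and $\Gamma$ are coprime, we can achieve $h_X=1$, so (4) holds. The choices $t=t_i$ and $t=\chi e_p$ give (5). By Theorem IV.1, a monic stable LCF with pattern $S$ exists.

**III) The lower bound.** Take any such LCF and its monic $S$-matrix, whose row degrees are $d_i=\delta(e_i[M\ \ N])$. Then $d_i\ge r$ for $i<p$, and $\deg s_1<d_p$.

The polynomial $\psi$ is monic and stable, so it is positive on $(1,\infty)$. By (12), the values $s_1(\tau_j)=(\chi\psi/\Gamma)(\tau_j)$ are nonzero and alternate in sign. Hence $\deg s_1\ge k-1$ and $d_p\ge k$. It follows that
$$\omega([M\ \ N])\ge(p-1)r+k=2k,\qquad\delta([M\ \ N])\ge d_p\ge k.\qquad∎$$

### Proof of Theorem IV.5

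Choose coordinates with $C=[I\ \ 0]$. By [2, Theorem 3.14], the viable pairs of a minimal realization are exactly
$$\begin{aligned}[W\ \ V]={}&[A_{11}-A_{12}K\quad B_1]\\&+A_{12}(\lambda I-A_{22}-KA_{12})^{-1}\,[KA_{11}-KA_{12}K+A_{21}-A_{22}K\quad KB_1+B_2],\end{aligned}\tag{13}$$
with $K\in\mathbb R^{(n-p)\times p}$. If $n=p$, the only viable pair is $(A,B)$.

An entry of (13) vanishes exactly when its feedthrough and its first $n-p$ Markov parameters do. With auxiliary variables for matrix powers, these are polynomial equations of polynomial size. The realization (13) is minimal, since otherwise $L$ would have a realization of order less than $n$. Stability of the pair is therefore expressed by a Lyapunov equation for $A_{22}+KA_{12}$. Both problems thus lie in $\exists\mathbb R$.

**I) Tests.** Put $z=\lambda+\frac12$ and
$$A=-\tfrac12I+\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C=[I\ \ 0].$$
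Then $L=(zB_1+B_2)/z^2$ is stable, and (13) gives
$$V=B_1+(zI-K)^{-1}(KB_1+B_2).$$

A *test* is a triple $(i,\alpha,\beta)$ with columns $\alpha,\beta\in\mathbb Q^p$ and $\alpha_i=0$. It adds the column $\alpha$ to $B_1$ and the column $\beta$ to $B_2$, and forbids node $i$ to read that input. There are no other restrictions in the pattern. We also add $p$ unrestricted columns with $\alpha=0$ and $\beta=e_j^\top$, which make the realization minimal.

The pair (13) has pattern $S$ exactly when $K$ *passes* every test, meaning
$$e_iK^l(K\alpha+\beta)=0\quad\text{for all }l\ge0. \tag{14}$$

**II) The construction.** Take a system in variables $v_k$ as in Fact A.5. Arrange the nodes in three levels:

- Level 0 has a node $s_0$, and two nodes $s_E,s'_E$ for each product equation $E$.
- Level 1 has a node $h_k$ for each variable.
- Level 2 has a node $t_E$ for each equation $E$.

Let $U(s_0)$ be the set of all variable indices. For $E:\ v_av_b=v_c$, let $U(s_E)=\{a,c\}$ and $U(s'_E)=\{b\}$. We impose three kinds of tests.

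(T1) The tests $(i,0,e_j^\top)$, for all $j\ne i$ whose level is at least that of $i$. By (14) with $l=1$, they force $K_{ij}=0$.

(T2) Tests $(i,\alpha,-\eta e_i^\top)$ with $\alpha$ supported one level below $i$. By (14) with $l=0$, such a test forces $e_iK\alpha=\eta$. We use these to impose the following equations:

- $K_{h_ks}=K_{h_ks_0}$ if $k\in U(s)$, and $K_{h_ks}=0$ otherwise, for each $s\neq s_0$ on level 0;
- $K_{t_Eh_k}=\gamma_k$ for all $k$, if $E$ is $\sum_k\gamma_kv_k=\gamma_0$;
- $K_{t_Eh_b}=K_{t_Eh_c}=1$, if $E$ is $v_av_b=v_c$.

(T3) Tests $(t,e_s^\top,\beta)$ with $t$ on level 2, $s$ on level 0 and $\beta$ supported on level 1. For affine $E$, we use $(t_E,e_{s_0}^\top,\beta)$ with $\sum_k\gamma_k\beta_{h_k}=-\gamma_0$. For $E:\ v_av_b=v_c$, we use $(t_E,e_{s_E}^\top,0)$ and $(t_E,e_{s'_E}^\top,e_{h_a}^\top)$.

The construction has polynomial size.

**III) Correctness.** Suppose $K$ passes all tests, and put $v_k=K_{h_ks_0}$. In a test (T3), the case $l=0$ gives $K_{ts}=0$. Together with (T1), the case $l=1$ then gives
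$$\sum_kK_{th_k}(K_{h_ks}+\beta_{h_k})=0. \tag{15}$$
For affine $E$, this is $E$ itself. For a product equation, the two instances of (15) are
$$K_{t_Eh_a}v_a+v_c=0,\qquad K_{t_Eh_a}+v_b=0,$$
which give $v_av_b=v_c$. So $v$ solves the system.

Conversely, for any real vector $v$, define $K(v)$ by $K_{h_ks_0}=v_k$, by the equations in (T2), by $K_{t_Eh_a}=-v_b$ for product equations, and by zero elsewhere. This matrix raises the level by exactly one, so it is nilpotent and passes (T1) and (T2). In (T3) only $l=1$ is nontrivial, and it reads (15). If $v$ solves the system, $K(v)$ therefore gives a viable pair with pattern $S$. All its poles are at $-\frac12$, so it is stable.

**IV) A sparse factorization always exists.** Let $K_0=K(0)$. Its nonzero entries lead from level 1 to level 2. Define $K_1$ by
$$(K_1)_{ts}=-e_tK_0\beta\quad\text{for each test }(t,e_s^\top,\beta)\text{ in (T3)},$$
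and by zero elsewhere. No pair $(t,s)$ occurs twice, so this is well defined. Put
$$M=I+K_0/z+K_1/z^2,\qquad N=ML .$$
Every product of two matrices from $\{K_0,K_1\}$ vanishes, so $M^{-1}=I-K_0/z-K_1/z^2$. Hence $(M,N)$ is a monic stable LCF. Also
$$[M\ \ N]=(z^2I-zK_0-K_1)^{-1}[z^2I\quad zB_1+B_2],$$
so its degree is at most $2p=n$. The degree cannot be smaller, because a realization of $[M\ \ N]$ yields one of $L$ of the same order.

It remains to check that $e_iM(z\alpha+\beta)=0$ for every test. For (T1) this is $M_{ij}=0$. For (T2) it is $e_iK_0\alpha-\eta=0$. For (T3) it is $\big((K_1)_{ts}+e_tK_0\beta\big)/z=0$. ∎

### Proof of Theorem IV.6

Let $Z_J$ consist of the rows of $Z$ indexed by $S_J$. Let $r_J$ be the rank in (6). By Fact A.2 c), the kernel of $Z_J(\lambda_0)$ has the same dimension as the kernel of the matrix in (6). That matrix has $n_G+p-|J|-|\partial J|$ columns. Hence
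$$\operatorname{rank}Z_J(\lambda_0)=r_J-n_G+|J|+|\partial J|,$$
and (6) is equivalent to
$$\operatorname{rank}Z_J(\lambda_0)\ge|J| . \tag{16}$$

**ii) ⇒ i).** Divide $[\lambda I-W\ \ V]$ by $\lambda+\frac12$, as in [1, Remark IV.5].

**i) ⇒ iii).** We have $[M\ \ {-N}]=T[D_L\ \ {-N_L}]$, where the rational matrix $T$ is finite and invertible at every unstable point. By Fact A.2 d), $[M\ \ {-N}]Z$ is invertible at every unstable $\lambda_0$. Its rows indexed by $J$ lie in the row space of $Z_J(\lambda_0)$, which gives (16).

**iii) ⇒ ii).** Let $\mathcal K_i$ consist of all polynomial rows supported on $S_i$, with $b_i=e_i$ and the other unit vectors as the $b_{il}$. Apply Lemma B.1 with $\mu=1$, $\sigma=0$, $\gamma=\det D_G$ and $\kappa=n_G$. Then $f(X)=\det(XZ)$, and $\varphi$ is stable by (16) and Fact A.3.

We obtain $X$ with pattern $S$, leading coefficients $e_i$, row degrees $d_i\ge1$, and $\det(XZ)$ stable. Its total degree satisfies
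$$d:=\sum_id_i\le n_G+2p-2 .$$

Now let the lower coefficients of $X$ vary within the pattern. By $(*)$, $\det(XZ)$ stays monic of fixed degree, so its stability is an open condition. The controller $L=-X_y^{-1}X_u$ is strictly proper. The observer forms of its rows give a realization (1) of order $d$ whose entries are polynomial in these coefficients. Non-minimality of this realization is an algebraic condition.

That condition does not hold identically. By reachability, each node $i$ has a parent $\operatorname{par}(i)\in S_i\setminus\{i\}$ such that following parents ends at a measurement. Take
$$x_i=\phi_ie_i-e_{\operatorname{par}(i)},$$
with $\phi_i$ monic of degree $d_i$ and all $d$ roots distinct. Then $y_i=w_{\operatorname{par}(i)}/\phi_i$, so $L$ has $d$ distinct poles and the realization is minimal.

An arbitrarily small perturbation of the stabilizing $X$ therefore makes the realization minimal. Its output matrix has full row rank, and $X$ is a monic $S$-matrix of $L$ with $h_X=1$. Thus $X$ is a left coprime polynomial fraction of $L$, and $L$ stabilizes $G$ by Fact A.2 d). Finally, (3) gives a stable pair with pattern $S$ and
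$$\delta([W\ \ V])\le d-p=\delta(L)-p,$$
so the pair is viable. ∎
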